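# Any RIP constant below one suffices for typical ground truths: A low-rank analysis of oversampled matrix sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for matrix sensing stop at fixed values of the restricted isometry constant. The factorized problem can have spurious solutions once $\delta_{2r}\ge 1/2$, and nuclear norm minimization can fail once $\delta_{2r}>1/\sqrt2$. We show that, for oversampled operators, there is no such barrier to recovering a typical ground truth. Take any operator with $\delta_{2r}\le\delta<1$ whose stable rank is at least $C(\delta)nr$. This is a constant factor more than the restricted isometry property already forces. We prove that projected gradient descent at the exact rank, started from a corrected spectral estimate, recovers a rank-$r$ Wishart matrix from noiseless measurements. The failure probability is exponentially small in $n$. The operator is deterministic, and the correction is the Perron eigenvector of a positive map built from it. For fixed rank, we also treat ground truths with random eigenvectors and any spectrum. For fixed rank and operators of bounded norm, we treat Gaussian perturbations of an arbitrary factor. Examples show that typical ground truths do not, by themselves, rescue either the least-squares landscape or trace minimization.

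## 1 INTRODUCTION

Local search on a non-convex problem may stop at a spurious solution, that is, a second-order critical point that is not a global minimum. Guarantees of success are usually stated for the worst possible target. They may demand far more than a typical target needs. This paper studies that difference for matrix sensing.

We consider the Burer–Monteiro problem

$$\min_{X\in\mathbb R^{n\times r}} f(X):=\tfrac12\|\mathcal A(XX^\top)-b\|^2,\qquad b=\mathcal A(M^*). \tag{1}$$

The ground truth $M^*\succeq0$ has rank $r$, and $\mathcal A(M)=(\langle A_i,M\rangle)_{i=1}^m$ for symmetric matrices $A_i$. The usual measure of difficulty is the restricted isometry property (RIP).

**Definition 1** (Recht et al., 2010). The operator $\mathcal A$ satisfies RIP$_p$ with constant $\delta\in[0,1)$ if
$$(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|_F^2$$
for every symmetric $M$ of rank at most $p$. The smallest such constant is $\delta_p$.

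The measurements determine $M^*$ whenever $\delta_{2r}<1$. Existing algorithmic guarantees cover only part of this range.

### 1.1 RIP constants below 1/2

For small RIP constants, (1) has no spurious solutions (Bhojanapalli et al., 2016), and suitably initialized gradient descent converges linearly (Tu et al., 2016). The sharp condition for the absence of spurious solutions is $\delta_{2r}<1/2$ (Zhang et al., 2019; Zhang, 2021). McRae (2026) requires the upper isometry bound only on a tangent space, but needs the ratio of the upper and lower bounds to be below about $1.42$.

### 1.2 RIP constants above 1/2

**Local guarantees and high-order losses.** For every $\delta_{2r}<1$, a neighborhood of $M^*$ is free of spurious solutions (Zhang and Zhang, 2020). Ma et al. (2024), the starting point of this work, ask whether a global guarantee is possible beyond $1/2$ at modest computational cost. They show that sufficiently distant critical points are strict saddles, and they use high-order losses to strengthen the negative curvature there. They also propose to compensate for a large RIP constant by a condition on $M^*$, namely a bound on its size. Multiplying $M^*$ by a constant only rescales the landscape, so we pursue this proposal through the *orientation* of $M^*$ instead.

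**Over-parametrization and lifting.** At search rank $r'\ge r$, the landscape is benign if $\delta_{r+r'}<1/(1+\sqrt{r/r'})$ (Zhang, 2021; McRae and Zhang, 2026). A constant near one therefore requires RIP of order much larger than $2r$. Tensor lifting gives escape directions from certain spurious solutions (Ma et al., 2023; Shen et al., 2026).

**Convex relaxation.** Nuclear norm minimization succeeds if $\delta_{tr}<\sqrt{1-1/t}$ for some $t\ge4/3$, and this bound is sharp for large $r$ (Cai and Zhang, 2014). At order $2r$ the threshold is $1/\sqrt2$.

**Random signals and fixed operators.** For sparse vectors, randomness in the signal can replace strong assumptions on the operator (Tropp, 2008). In matrix completion, fixed sampling patterns have been analyzed through their spectral gap (Bhojanapalli and Jain, 2014) and debiased by rank-one weights (Foucart et al., 2021). Our initialization is a non-commutative relative of these two ideas.

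This leaves a natural question: *can a typical ground truth be recovered efficiently, at the exact rank, for every $\delta_{2r}<1$?* We answer yes under one further condition on $\mathcal A$.

**Definition 2.** The *effective number of measurements* is the stable rank
$$m_{\rm eff}:=\sum_{i=1}^m\|A_i\|_F^2\Big/\|\mathcal A\|^2,\qquad \|\mathcal A\|:=\max_{\|M\|_F=1}\|\mathcal A(M)\|.$$

This number is easy to compute. It equals $m$ when the $A_i$ are orthogonal and have equal norms. RIP$_{2r}$ with constant $\delta$ already implies $m_{\rm eff}\ge(1-\delta)nr/4$ (Appendix A.1). We ask for $m_{\rm eff}\ge C(\delta)nr$. No lower isometry bound is assumed above rank $2r$.

### 1.3 Main Contributions

1. For every $\delta<1$ and every rank $r$, we give a polynomial-time method that recovers a Wishart ground truth with high probability when $m_{\rm eff}\ge C(1-\delta)^{-27}nr$ (Theorem 2). It uses the original loss (1) at the exact rank. The order $nr$ is optimal.
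2. Under the same kind of oversampling, we describe the back-projected data $\mathcal A^*(b)$ in spectral norm, with no logarithmic loss (Theorem 1). Its large eigenvectors are fixed linear images of the true factor. RIP forces one of these images to dominate.
3. For fixed rank, we extend recovery to random eigenvectors and arbitrary eigenvalues, with no dependence on the condition number (Theorem 3). For fixed rank and bounded $\|\mathcal A\|$, we recover an arbitrary factor after a Gaussian perturbation of any fixed size (Theorem 4).

We know of no earlier global recovery guarantee that allows $\delta_{2r}$ arbitrarily close to one for this class of operators.

### 1.4 Notations

Throughout, $\mathcal A$ satisfies RIP$_{2r}$ with constant $\delta$, and $\mu:=1-\delta$. The spectral, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We apply $\mathcal A$ to non-symmetric matrices by the same formula. We write $\mathcal A^*(y)=\sum_i y_iA_i$ and $\mathcal H=\mathcal A^*\mathcal A$. A *normalized Gaussian matrix* has independent $N(0,1/n)$ entries.

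The letters $C,c$ denote positive absolute constants that may change between occurrences. The algorithms are given $r$ and $\delta$. Eigendecompositions and linear least-squares solves count as polynomial-time operations.

## 2 RECOVERY OF A RANDOM GROUND TRUTH

When $\delta$ is small, $\mathcal H(M^*)$ is close to $M^*$. When $\delta$ is large, the two can differ greatly. For a random $M^*$, however, the difference is predictable.

To see why, let $z$ be a normalized Gaussian vector and $F$ a fixed matrix. The linear term in the Hermite expansion of $\mathcal H(zz^\top-I/n)Fz$ is $2\mathcal R(F)z$, where

$$\mathcal R(F):=\frac1n\sum_{i=1}^m A_iFA_i .$$

So an eigenmatrix $F$ of $\mathcal R$ should give an approximate eigenvector $Fz$ of the data.

The map $\mathcal R$ is self-adjoint on $\mathbb R^{n\times n}$ and commutes with transposition. It has an orthogonal eigenbasis $(S_a)$ in which every $S_a$ is symmetric or antisymmetric. We normalize so that
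$$\mathcal R(S_a)=\theta_aS_a,\qquad \|S_a\|_F^2=n,$$
and let $\theta_1$ be the largest eigenvalue. The next lemma is a quantitative form of the Perron–Frobenius theorem for positive maps (Evans and Høegh-Krohn, 1978).

**Lemma 1.** *We have $\theta_1\ge\mu/2$ and $|\theta_a|\le2$ for all $a$. After a choice of sign, $S:=S_1$ is symmetric and*
$$\tfrac\mu4 I\preceq S\preceq\tfrac4\mu I .$$
*With $g:=\mu^3/34$, every $a\ne1$ satisfies $\max(\theta_a,0)\le\theta_1-g$.*

The gap does not depend on $n$, and it is positive for every $\delta<1$. We next show that the Hermite heuristic is accurate in spectral norm.

**Theorem 1.** *Let $0<\eta\le c\mu$ and assume $m_{\rm eff}\ge2\eta^{-6}nr$. Index by $1,\dots,d$ the eigenvalues with $|\theta_a|\ge\eta$. Let $Z\in\mathbb R^{n\times r}$ be normalized Gaussian, and put $W=[S_1Z,\dots,S_dZ]$. Fix a symmetric $B\in\mathbb R^{r\times r}$ with $\|B\|\le1$. With probability at least $1-5e^{-\eta^4n}$,*

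$$\|Z^\top Z-I\|\le C\eta,\qquad\|W^\top W-I\|\le C\eta,\tag{2}$$

$$\Big\|\mathcal H\Big(ZBZ^\top-\frac{\operatorname{tr}B}{n}I\Big)-2\sum_{a\le d}\theta_aS_aZBZ^\top S_a^\top\Big\|\le C\eta.\tag{3}$$

The centered data thus consist of nearly orthogonal, distorted copies of the ground truth. The strongest copy is $SZ$. Since $S$ depends only on $\mathcal A$, its distortion can be undone.

**Algorithm 1.**

1. Compute $S$.
2. Let $V$ contain the top $r$ eigenvectors of $\mathcal A^*\big(b-\frac rn\mathcal A(I)\big)$. Let $Q$ be an orthonormal basis of the range of $S^{-1}V$.
3. With $\varrho=\sqrt\mu/12$, define the convex set
$$\mathcal K=\{QB+X_\perp:\ B=B^\top,\ \|B-I\|\le\varrho,\ Q^\top X_\perp=0,\ \|X_\perp\|\le\varrho\}.$$
4. Starting from $X_0=Q$, iterate $X_{t+1}=\operatorname{Proj}_{\mathcal K}\big(X_t-\frac1{32}\nabla f(X_t)\big)$.

The projection is explicit. One symmetrizes $Q^\top X$ and clips its eigenvalues, then clips the singular values of $(I-QQ^\top)X$.

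**Theorem 2.** *Let $\mathcal A$ satisfy RIP$_{2r}$ with any constant $\delta<1$, and assume*
$$m_{\rm eff}\ge C(1-\delta)^{-27}nr .$$
*Let $M^*=ZZ^\top$, where $Z\in\mathbb R^{n\times r}$ is normalized Gaussian. With probability at least $1-5\exp(-c(1-\delta)^{18}n)$, the set $\mathcal K$ contains a factor of $M^*$ and no other critical point of (1), and*
$$\|X_tX_t^\top-M^*\|_F\le\sqrt r\,\Big(1-\frac{1-\delta}{64}\Big)^{t/2}\qquad\text{for all }t\ge0 .$$

The probability is over $M^*$ alone, so the operator may be chosen adversarially beforehand. The rank may grow with $n$, and $\delta$ may tend to one. If $m_{\rm eff}$ is of order $n^2$, then $1-\delta$ may be of order $(r/n)^{1/27}$. We have not optimized the exponents. The proofs are in Appendix A.2.

## 3 GENERAL SPECTRA AND PERTURBED GROUND TRUTHS

The nonzero eigenvalues in Theorem 2 are nearly equal. For a general spectrum, a secondary copy of a large component can outweigh the main copy of a small one. We therefore remove components one at a time, using two operations on a symmetric estimate $M$.

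- **Greedy step.** Let $\ell$ be the largest eigenvalue of $\mathcal A^*(b-\mathcal A(M))$, with unit eigenvector $v$. Add $\frac{\ell}{2\theta_1}S^{-1}vv^\top S^{-1}$ to $M$.
- **Gauss–Newton step of rank $k$** (cf. Luo et al., 2024). Let $P$ be an orthogonal projector of rank $k$ whose range contains that of $M$. Minimize $\|\mathcal A(N)-b\|$ over symmetric $N$ with $(I-P)N(I-P)=0$. Replace $M$ by a best symmetric rank-$k$ approximation of the minimizer.

**Algorithm 2.** A *stage of rank $k$* performs $r$ greedy steps, truncates to rank $k$, and performs $t$ Gauss–Newton steps of rank $k$. For each of the fewer than $2^r$ nonempty increasing sequences in $\{1,\dots,r\}$, start from $M=0$ and run the stages with those ranks. Return the result $\hat M$ with the smallest residual.

**Theorem 3.** *Let $M^*=U\Lambda U^\top$. Here $\Lambda$ is any fixed positive diagonal $r\times r$ matrix, and $U$ is uniform among $n\times r$ matrices with orthonormal columns. Put $\Gamma=(2r/\mu)^{Cr}$ and assume $m_{\rm eff}\ge\Gamma n$. With probability at least $1-Ce^{-n/\Gamma}$, Algorithm 2 satisfies*
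$$\|\hat M-M^*\|_F\le\Gamma\,2^{-t}\|M^*\|\qquad\text{for every }t\ge1 .$$

The algorithm does not use $\Lambda$, and the assumptions do not involve it. For operators of bounded norm, a small amount of randomness is already enough.

**Theorem 4.** *Let $M^*=ZZ^\top$ with $Z=Z_0+\sigma G$. Here $Z_0$ is any fixed $n\times r$ matrix with $\|Z_0\|\le1$, the number $\sigma\in(0,1]$ is known, and $G$ is normalized Gaussian. Put*
$$L=\big(2r/(\mu\sigma)\big)^{C}\|\mathcal A\|^2 .$$
*There is an algorithm that, with probability at least $1-L/n$, returns $\hat M$ with $\|\hat M-M^*\|_F\le2^{-t}$ in time $e^{L}\operatorname{poly}(n,m,t)$. It does not use $Z_0$.*

This is a smoothed guarantee in the spirit of Spielman and Teng (2004). The running time is polynomial for fixed $r,\delta,\sigma$ and $\|\mathcal A\|$, but it is not polynomial in $1/\sigma$. Both theorems are proved in Appendix A.3.

## 4 EXAMPLES

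One might suspect that oversampling and a random ground truth make the standard approaches succeed. They do not.

**Proposition 1.** *Let $M^*=zz^\top$ with $z$ normalized Gaussian. In each case below, there is a sequence of operators with $n\to\infty$, $\|\mathcal A\|=O(1)$ and $m_{\rm eff}=\Omega(n^2)$ that satisfies RIP$_2$ with constant $\delta$, and for which the stated event has probability tending to one.*

*(a) For every $\delta\in(1/2,1)$: problem (1) has a spurious local minimum.*

*(b) For some $\delta<1$: there is $M\succeq0$ with $\mathcal A(M)=b$ and $\operatorname{tr}M<\operatorname{tr}M^*$.*

By (a), the landscape threshold $1/2$ remains sharp for typical ground truths. By (b), trace and nuclear norm minimization can also fail on typical ground truths. Theorems 2–4 apply to both families for large $n$. The constructions are in Appendix A.4.

## 5 CONCLUSION

For oversampled operators, no RIP constant below one prevents efficient recovery of a typical ground truth. A large constant distorts the data, but the leading distortion can be computed from the operator and removed. Neither a new loss nor a larger search rank is needed.

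Our results do not cover every RIP operator. They leave open the range where $m_{\rm eff}/(nr)$ lies between the automatic bound $(1-\delta)/4$ and our requirement $C(1-\delta)^{-27}$. They also leave open whether Theorem 3 holds with polynomial dependence on $r$.

## A Appendix

### A.1 Preliminaries

For unit vectors $u,v$, the symmetric part of $uv^\top$ has rank at most two and squared Frobenius norm in $[1/2,1]$. Hence

$$\mu/2\le\|\mathcal A(uv^\top)\|^2\le2.\tag{4}$$

Summing over pairs of coordinate vectors gives $\mu n^2/2\le\sum_i\|A_i\|_F^2\le2n^2$. In particular, $\|\mathcal A\|^2\le2n^2/m_{\rm eff}$.

A symmetric matrix splits into at most $n/r$ orthogonal pieces of rank at most $2r$. Therefore $\|\mathcal A\|^2\le2n/r$, and so $m_{\rm eff}\ge\mu nr/4$.

Define the tensor

$$H(x,y,u,v):=\sum_i(x^\top A_iy)(u^\top A_iv)=n\langle xu^\top,\mathcal R(yv^\top)\rangle=\sum_a\theta_a(x^\top S_au)(y^\top S_av).\tag{5}$$

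By (4), $|H|\le2$ on unit vectors. A singular value decomposition then gives, for every matrix $F$,

$$\|\mathcal H(F)\|\le2\|F\|_*,\qquad\|\mathcal R(F)\|\le\frac{2\|F\|_*}{n}\le\frac{2\|F\|_F}{\sqrt n}.\tag{6}$$

For real $P\succeq0$, (4) gives

$$\frac\mu2\,\frac{\operatorname{tr}P}{n}I\preceq\mathcal R(P)\preceq2\,\frac{\operatorname{tr}P}{n}I.\tag{7}$$

For unit $x,y$, we also have

$$\|\mathcal H(xy^\top)\|_F^2\le2\|\mathcal A\|^2,\qquad\|H(x,\cdot,\cdot,\cdot)\|_F^2\le2n\|\mathcal A\|^2,\qquad\|H\|_F^2\le2n^2\|\mathcal A\|^2.\tag{8}$$

We use two published estimates. For a tensor $F$ of order four and a partition $\mathcal P$ of its four slots, let
$$\|F\|_{\mathcal P}:=\sup\Big\{\big\langle F,\textstyle\bigotimes_{I\in\mathcal P}x_I\big\rangle:\ \|x_I\|_F\le1\Big\},$$
where $x_I$ is a tensor indexed by the slots in $I$.

**Moment bound** (Latała, 2006, Theorem 1). For independent standard Gaussian vectors $g_1,\dots,g_4$ and $p\ge2$,

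$$\big(\mathbb E|F(g_1,g_2,g_3,g_4)|^p\big)^{1/p}\le C\sum_{\mathcal P}p^{|\mathcal P|/2}\|F\|_{\mathcal P}.\tag{9}$$

**Norm concentration** (Laurent and Massart, 2000, Lemma 1). Let $w\sim N(0,\Sigma)$ with $\operatorname{tr}\Sigma=1$. With probability at least $1-2e^{-s}$,

$$\big|\|w\|^2-1\big|\le2\sqrt{\|\Sigma\|s}+2\|\Sigma\|s.\tag{10}$$

### A.2 Proofs in Section 2

**Proof of Lemma 1.** The bound $|\theta_a|\le2$ follows from (6). Testing $\mathcal R$ on $I$ and using (7) gives $\theta_1\ge\mu/2$.

Extend $\mathcal R$ complex-linearly, and write $\langle F,F'\rangle_n=\operatorname{tr}(F^*F')/n$. For a real matrix $F$, put $E=F$ if $F$ is symmetric and $E=\mathrm iF$ if $F$ is antisymmetric. Then $E$ is Hermitian. Let $E_\pm$ be its positive and negative parts, and let $t_\pm=\operatorname{tr}(E_\pm)/n$. In both cases $|E|=E_++E_-$ is real and symmetric. We claim that

$$\langle|E|,\mathcal R(|E|)\rangle_n-\langle E,\mathcal R(E)\rangle_n=4\langle E_-,\mathcal R(E_+)\rangle_n\ge2\mu\,t_+t_-.\tag{11}$$

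For symmetric $F$, this follows from (7).

For antisymmetric $F$, we have $E_-=\overline{E_+}$. Let $v$ be a circular complex Gaussian vector with covariance $E_+$. The real and imaginary parts of $vv^\top$ are symmetric of rank at most two. Wick's formula and RIP therefore give
$$2\sum_i\operatorname{tr}(E_-A_iE_+A_i)=\mathbb E\sum_i|v^\top A_iv|^2\ge\mu\,\mathbb E\|v\|^4\ge\mu(\operatorname{tr}E_+)^2 .$$
This proves (11).

Apply (11) to a top eigenmatrix. It shows that $|E|$ is also a top eigenmatrix, so we may choose $S\succeq0$. By (7) and $\theta_1S=\mathcal R(S)$, the condition number of $S$ is at most $4/\mu$. Since $\|S\|_F^2=n$, the stated bounds on $S$ follow.

Now take $F=S_a$ with $a\ne1$ and $\theta_a>0$. Put $t=t_++t_-=\|F\|_*/n$. We have $1\le\|F\|\,t$, and (6) gives $\theta_a\|F\|\le2t$. Hence $t^2\ge\theta_a/2$.

Orthogonality to $S$ means that $\operatorname{tr}(SE_+)=\operatorname{tr}(SE_-)$. Thus $t_+/t_-\in[\mu/4,4/\mu]$, and so $t_+t_-\ge\mu t^2/16$. Now (11) yields $\theta_1-\theta_a\ge\mu^2\theta_a/16$. It follows that
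$$\theta_a\le\theta_1(1-\mu^2/17)\le\theta_1-g .$$
Finally, $\theta_1-g>0$. ∎

**Proof of Theorem 1.** The assumption gives $\mu\le\|\mathcal A\|^2\le\eta^6n/r$. Put $p=\eta^4n$. Then $p\ge\mu/\eta^2\ge2$ and $r/n\le\eta^5$.

By (5) and (8), $\sum_a\theta_a^2=\|H\|_F^2/n^2\le2\|\mathcal A\|^2$. By (6), $|\theta_a|\,\|S_a\|\le2$. Therefore

$$dr\le2\eta^4n,\qquad\sum_{a\le d}|\theta_a|\,\|S_a\|^2\le\frac{4d}{\eta}\le\frac{8\eta^3n}{r}.\tag{12}$$

*Step 1: near-orthogonality.* The standard bound on the singular values of a Gaussian matrix gives the first part of (2), with failure probability at most $2e^{-p}$.

For a unit vector $w\in\mathbb R^{dr}$, write $Ww=\sum_jF_jz_j$. Here $z_j$ are the columns of $Z$ and $F_j=\sum_{a\le d}w_{aj}S_a$. We have $\sum_j\|F_j\|_F^2=n$.

Each $F_j$ equals $\mathcal R(F_j')$ for some $F_j'$ with $\|F_j'\|_F\le\|F_j\|_F/\eta$. By (6), $\sum_j\|F_j\|^2\le4/\eta^2$. So the covariance of $Ww$ has trace one and norm at most $4/(\eta^2n)$.

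Apply (10) with $s=6p$ on a $1/4$-net of the unit sphere. The net has at most $9^{dr}\le e^{5p}$ points. This proves the second part of (2), with failure probability at most $2e^{-p}$.

*Step 2: norms of the remainder.* Let $H'$ be the last sum in (5) restricted to $a\le d$. Put
$$H''(x,y,u,v)=H'(y,x,u,v),\qquad H^\circ=H-H'-H''.$$
The tensor $H^\circ$ is symmetric in its first two slots. We bound its partition norms.

(i) *One block.* By (8), $\|H^\circ\|_F\le3\|H\|_F\le C\eta^3n^{3/2}/\sqrt r$.

(ii) *One slot against three.* The tensor $H'$ is obtained from $H$ by an orthogonal projection acting on slots $(1,3)$, or equally on slots $(2,4)$. Choose the pair that avoids the single slot. This shows that the norm of $H'$ is at most that of $H$, and the same holds for $H''$. By (8) and the symmetries of $H$, the norm of $H^\circ$ is at most $C\eta^3n/\sqrt r$.

(iii) *Two slots against two.* By construction,
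$$\|H-H'\|_{13|24}\le\eta n,\qquad\|H-H''\|_{14|23}\le\eta n,\qquad\|H\|_{12|34}=\|\mathcal A\|^2 .$$
The flattenings $12|34$ and $14|23$ of $H'$ are sums of the matrices $\pm\theta_aS_a\otimes S_a$. So are the flattenings $12|34$ and $13|24$ of $H''$. By (12), each has norm at most $8\eta^3n/r$. Hence $\|H^\circ\|_{12|34}\le C\eta^3n/r$, and the other two norms are at most $C\eta n$.

(iv) *Four blocks.* For unit $x,u$, (6) gives
$$\sum_a\theta_a^2(x^\top S_au)^2=n\|\mathcal R(xu^\top)\|_F^2\le4 .$$
By Cauchy–Schwarz, $|H'|\le4/\eta$ on unit vectors. Hence $|H^\circ|\le C/\eta$ there.

(v) *The partition $12|3|4$.* For unit $u,v$, the matrices $H'(\cdot,\cdot,u,v)$ and $H''(\cdot,\cdot,u,v)$ have rank at most $d$ and norm at most $4/\eta$. Thus
$$\|H^\circ\|_{12|3|4}\le\sqrt2\,\|\mathcal A\|+8\sqrt d/\eta\le C\eta\sqrt{n/r}.$$

*Step 3: the moment bound.* For $G,G'\in\mathbb R^{n\times r}$ with columns $g_j,g'_k$, define the order-four tensor
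$$F(G,G',u,v)=\sum_{j,k}B_{jk}H^\circ(g_j,g'_k,u,v).$$

A matrix flattening of $F$ is a Kronecker product of the corresponding flattening of $H^\circ$ with a second factor. This factor is $B$ if slots 1 and 2 are separated, and $\operatorname{vec}B$ otherwise. Their norms are at most $1$ and $\sqrt r$. The same reasoning, with $u,v$ fixed, applies to (iv) and (v).

In every remaining three-block partition, the block of size two contains slot 3 or slot 4. Its argument is then a matrix of rank at most $n$. So this norm is at most $\sqrt n$ times the four-block norm.

In summary, the norms of $F$ with one, two, three and four blocks are at most
$$C\eta^3n^{3/2},\qquad C\eta n,\qquad C\sqrt n/\eta,\qquad C/\eta .$$
With $p=\eta^4n$, the right side of (9) is at most $C\eta^5n^2=C\eta pn$.

For a fixed matrix $N$ and independent standard Gaussian vectors $u,v$, we have
$$\big(\mathbb E|u^\top Nv|^p\big)^{1/p}\ge cp\|N\|.$$
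To see this, condition on the components of $u$ and $v$ along the top singular vectors of $N$, and apply Jensen's inequality. Using this bound conditionally on $G,G'$, we obtain

$$\big(\mathbb E\|F(Z,Z',\cdot,\cdot)\|^p\big)^{1/p}\le C\eta\tag{13}$$

for independent normalized Gaussian matrices $Z,Z'$.

*Step 4: decoupling.* Contracting the first two slots of $H^\circ$ with a symmetric matrix $M$ gives
$$\mathcal D(M):=\mathcal H(M)-2\sum_{a\le d}\theta_aS_aMS_a^\top .$$
The matrices $Z_\pm=(Z\pm Z')/\sqrt2$ are independent copies of $Z$, and
$$\mathcal D(ZBZ^\top-Z'BZ'^\top)=2F(Z_+,Z_-,\cdot,\cdot).$$

By Jensen's inequality in $Z'$ and (13), the $L^p$ norm of $\|\mathcal D(ZBZ^\top-\frac{\operatorname{tr}B}{n}I)\|$ is at most $C\eta$. By Markov's inequality, this quantity is at most $C\eta$ except with probability $e^{-p}$.

Finally, (12) gives $\big\|\frac{2\operatorname{tr}B}{n}\sum_{a\le d}\theta_aS_aS_a^\top\big\|\le16\eta^3$. This proves (3). ∎

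**Proof of Theorem 2.** Apply Theorem 1 with $B=I$ and $\eta=c\mu^{9/2}$.

*Initialization.* Let $\hat W=[\hat W_1,\dots,\hat W_d]$ be the polar factor of $W$. It has orthonormal columns, and $\|W-\hat W\|\le C\eta$. The matrix in step 2 of Algorithm 1 is therefore within $C\eta$ of $2\sum_{a\le d}\theta_a\hat W_a\hat W_a^\top$.

By Lemma 1, the top eigenspace of the latter matrix is the range of $\hat W_1$, with gap at least $2g$. The Davis–Kahan theorem gives $\|(I-VV^\top)SZ\|\le C\eta/\mu^3$. Multiplying by $S^{-1}$ shows that $Z$ is within $C\eta/\mu^4$ of a matrix whose columns lie in the range of $Q$. For small enough $c$,
$$\|(I-QQ^\top)Z\|\le\varrho/2,\qquad\|Z^\top Z-I\|\le\varrho/2 .$$

Choose an orthogonal $O$ such that $B_*:=Q^\top ZO$ is symmetric and positive semidefinite. Then
$$\|B_*-I\|\le\|B_*^2-I\|\le\varrho/2+\varrho^2/4\le\varrho .$$
Hence $X^*:=ZO$ lies in $\mathcal K$.

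*Convergence.* Take $X\in\mathcal K$, and put $\Delta=X-X^*$ and $\rho=\mathcal A(XX^\top-M^*)$. Every point of $\mathcal K$ is within $1/6$ of $Q$ in spectral norm. Also $\|\Delta\|\le\sqrt\mu/3$.

Since $Q^\top\Delta$ is symmetric, $\|Q\Delta^\top+\Delta Q^\top\|_F\ge\sqrt2\,\|\Delta\|_F$. With $\bar X=(X+X^*)/2\in\mathcal K$, we get
$$\|XX^\top-M^*\|_F=\|\bar X\Delta^\top+\Delta\bar X^\top\|_F\ge(\sqrt2-\tfrac13)\|\Delta\|_F\ge\|\Delta\|_F .$$
RIP now gives $\|\rho\|\ge\sqrt\mu\,\|\Delta\|_F$. It also gives $\|\mathcal A(\Delta\Delta^\top)\|\le\sqrt2\,\|\Delta\|\,\|\Delta\|_F\le\|\rho\|/2$. Consequently,
$$\langle\nabla f(X),\Delta\rangle=\langle\rho,\rho+\mathcal A(\Delta\Delta^\top)\rangle\ge\tfrac12\|\rho\|^2,\qquad\|\nabla f(X)\|_F\le2\sqrt2\,\|X\|\,\|\rho\|\le4\|\rho\|.$$

The first inequality rules out every critical point in $\mathcal K$ other than $X^*$. Projection onto $\mathcal K$ does not increase the distance to $X^*$, so
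$$\|\Delta_{t+1}\|_F^2\le\|\Delta_t\|_F^2-\tfrac1{32}\|\rho_t\|^2+\tfrac1{64}\|\rho_t\|^2\le\Big(1-\frac\mu{64}\Big)\|\Delta_t\|_F^2 .$$
The theorem follows from $\|\Delta_0\|_F\le\sqrt r/6$ and $\|X_tX_t^\top-M^*\|_F\le\frac73\|\Delta_t\|_F$. ∎

### A.3 Proofs in Section 3

Let $K=(2r/\mu)^{C_0}$ for a sufficiently large absolute constant $C_0$. In particular, $K\ge16\sqrt r$. Put $\xi=K^{-3r-2}$.

Write $M^*=\sum_j\lambda_ju_ju_j^\top$ with $\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}:=0$. Let $M_k$ be the sum of the first $k$ terms. We use two properties of $U$.

- **(P1)** There is a matrix $[\hat W_1,\dots,\hat W_d]$ with orthonormal columns such that $\|\hat W_1-SU\|\le\xi$ and, for all symmetric $B$,
$$\Big\|\mathcal H(UBU^\top)-2\sum_{a\le d}\theta_a\hat W_aB\hat W_a^\top\Big\|\le\xi\|B\|.$$
- **(P2)** $\|\mathcal H(u_ju_j^\top)u_k\|\le\xi$ for all $j\ne k$.

**Lemma 2.** *Under the assumptions of Theorem 3, (P1) and (P2) hold with probability at least $1-Ce^{-n/\Gamma}$.*

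*Proof.* Represent $U$ as $Z(Z^\top Z)^{-1/2}$. Apply Theorem 1, with $\eta=\xi(\mu/2r)^C$, to each element of the standard basis of symmetric $r\times r$ matrices. Let $\hat W$ be the polar factor of $W$.

Replacing $Z$ by $U$ and $W$ by $\hat W$ changes (3) by at most $Cr\eta$, by (2) and (6). The centering term can be dropped, because
$$\tfrac rn\|\mathcal H(I)\|\le\sqrt2\,r\|\mathcal A\|/\sqrt n\le\sqrt{2r}\,\eta^3 .$$
Linearity in $B$ gives (P1).

Given $u_j$, the vector $u_k$ is uniform on the unit sphere of $u_j^\perp$. The norm in (P2) is a 2-Lipschitz function of $u_k$. By (8), its mean is at most $\sqrt2\,\|\mathcal A\|/\sqrt{n-1}$. Concentration on the sphere gives (P2).

The total failure probability is at most $Cr^2e^{-\eta^4n}$. The factor $r^2$ can be absorbed, since $\eta^4n\ge\mu/\eta^2$. ∎

**Lemma 3.** *Assume (P1), and let $M^*-M=UBU^\top+J$ with $B\succeq0$. After a greedy step, the error has the form $UB'U^\top+J'$ with $0\preceq B'\preceq B$. Either $B'=0$ or $\operatorname{rank}B'<\operatorname{rank}B$. Moreover,*
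$$\|J'\|_*\le(K-1)\big(\|J\|_*+\xi\|B\|\big).$$

*Proof.* Put $\lambda=\|B\|$ and $e=\xi\lambda+2\|J\|_*$. The matrix used in the step is within $e$ of
$$F=2\sum_{a\le d}\theta_a\hat W_aB\hat W_a^\top .$$
The top eigenvalue of $F$ is $2\theta_1\lambda$, so $|\ell-2\theta_1\lambda|\le e$. Let $N$ be the matrix added in the step.

If $\lambda\le8e/g$, take $B'=0$. Then $\|J'\|_*\le\|J\|_*+r\lambda+\|N\|_*\le Cre/(g\mu^2)$, as required.

Otherwise, put $w=\hat W_1^\top v$. We have $\|(F-2\theta_1\lambda I)v\|\le2e$. The range of $\hat W_1$ is invariant under $F$, and $F\preceq2(\theta_1-g)\lambda I$ on its orthogonal complement. Hence
$$\|v-\hat W_1w\|\le\frac{e}{g\lambda}\le\frac18,\qquad\|(B-\lambda I)w\|\le\frac eg .$$
For $\hat w=w/\|w\|$, it follows that
$$\|(B-\lambda I)\hat w\|\le\frac{2e}g\le\frac\lambda4,\qquad\|S^{-1}v-U\hat w\|\le\frac{Ce}{\mu g\lambda}.$$

Take
$$B'=B-\frac{B\hat w\hat w^\top B}{\hat w^\top B\hat w}.$$
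This matrix is positive semidefinite and has smaller rank than $B$. Both $N$ and $U(B-B')U^\top$ are within $Ce/(g\mu^2)$ of $\lambda U\hat w\hat w^\top U^\top$ in nuclear norm. This proves the bound on $J'$. ∎

**Lemma 4.** *Assume that $k=r$ or that (P2) holds. Let $M$ be symmetric of rank at most $k$, and put $\varepsilon=\|M-M_k\|_F$. After a Gauss–Newton step of rank $k$, the new distance $\varepsilon_+$ to $M_k$ satisfies*
$$\varepsilon_+\le K\Big(\frac{\varepsilon+\lambda_{k+1}}{\lambda_k}\,\varepsilon+\xi\lambda_{k+1}\Big).$$

*Proof.* Let $P_k$ be the projector onto the range of $M_k$. Since $\|(I-P)M_k\|_F\le\varepsilon$, we have
$$\|(I-P_k)P\|_F=\|(I-P)P_k\|_F\le\varepsilon/\lambda_k .$$
For the same reason, $E:=(I-P)M_k(I-P)$ satisfies $\|E\|_F\le\varepsilon^2/\lambda_k$.

Let $N$ be the least-squares minimizer. Put $D=N-(M_k-E)$ and $R=M^*-M_k$. The matrix $D$ lies in the feasible subspace, so its rank is at most $2k$. The normal equations and RIP give
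$$\mu\|D\|_F^2\le\langle\mathcal A(D),\mathcal A(E+R)\rangle\le\|D\|_F\big(2\|E\|_F+\sqrt2\,\|\mathcal H(R)P\|_F\big).$$

If $k=r$, then $R=0$. Otherwise, (P2) and (6) give
$$\|\mathcal H(R)P\|_F\le\|\mathcal H(R)P_k\|_F+\|\mathcal H(R)\|\frac{\varepsilon}{\lambda_k}\le\lambda_{k+1}\Big(r^{3/2}\xi+\frac{2r\varepsilon}{\lambda_k}\Big).$$
Truncation to rank $k$ at most doubles the distance to $M_k$. So $\varepsilon_+\le2(\|D\|_F+\|E\|_F)$, and the claim follows. ∎

**Proof of Theorem 3.** Work on the event of Lemma 2. Call $k\ge1$ a *gap index* if $\lambda_{k+1}\le K^{-2}\lambda_k$. In particular, $r$ is a gap index. We follow the run of Algorithm 2 whose stage ranks are the gap indices.

Suppose that the current estimate has rank at most $k<r$ and satisfies

$$\|M-M_k\|_F\le3K\xi\lambda_{k+1}.\tag{14}$$

This holds at the start, with $k=0$. Let $k'$ be the next gap index, so that $\lambda_{k+1}\le K^{2r-2}\lambda_{k'}$.

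Apply Lemma 3 with $J=M_k-M$ and $UBU^\top=M^*-M_k$. Initially, $\|J\|_*+\xi\lambda_{k+1}\le K^2\xi\lambda_{k+1}$. Each greedy step multiplies this quantity by at most $K$, and $B=0$ after $r$ steps. The distance to $M^*$ is then at most
$$K^{r+2}\xi\lambda_{k+1}\le K^{-2}\lambda_{k'}.$$
After truncation to rank $k'$, the distance to $M_{k'}$ is at most
$$2(1+\sqrt r)K^{-2}\lambda_{k'}\le\lambda_{k'}/(4K).$$

Within this radius, Lemma 4 gives $\varepsilon_+\le\varepsilon/2+K\xi\lambda_{k'+1}$, and the iterates stay within the radius. The stage therefore ends with
$$\|M-M_{k'}\|_F\le2^{-t}\lambda_1+2K\xi\lambda_{k'+1}.$$

If $2^{-t}\lambda_1\le K\xi\lambda_{k'+1}$, then (14) holds with $k'$ in place of $k$, and we continue. This inequality fails at $k'=r$ at the latest. When it fails,
$$\|M-M^*\|_F\le3\cdot2^{-t}\lambda_1+\sqrt r\,\lambda_{k'+1}\le2^{-t}\lambda_1/\xi .$$

This matrix $M$ is one of the candidates in Algorithm 2. By RIP$_{2r}$, choosing the candidate with the smallest residual increases the error by a factor of at most $\sqrt{2/\mu}$. ∎

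**Proof of Theorem 4.** We may assume $n>L$. Put $Y=\mathcal A^*(b)$ and $T=\mathcal R(I)$, so that $T\succeq\frac\mu2I$. We first show that

$$\mathbb E\|YG-2\sigma TZ\|_F^2\le Cr^3\|\mathcal A\|^2/n.\tag{15}$$

Let $z=a+\sigma w$ be a column of $Z$, where $a$ and $w$ are the corresponding columns of $Z_0$ and $G$. We split $Yw$ into three parts.

- The matrix $\mathcal H(aa^\top)$ and the contributions to $Y$ of the other columns are independent of $w$. By (8), the product of each with $w$ has second moment at most $C\|\mathcal A\|^2/n$.
- The term $2\sigma\mathcal H(aw^\top)w$ has mean $2\sigma Ta$. Its total variance is at most $C\|H(a,\cdot,\cdot,\cdot)\|_F^2/n^2\le C\|\mathcal A\|^2/n$.
- The term $\sigma^2\mathcal H(ww^\top)w$ has linear Hermite part $\sigma^2(2Tw+\mathcal H(I)w/n)$. The second moment of $\mathcal H(I)w/n$ is at most $\|\mathcal H(I)\|^2/n^2\le2\|\mathcal A\|^2/n$. The second moment of the cubic part is at most $6\|H\|_F^2/n^3\le12\|\mathcal A\|^2/n$.

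The main terms add up to $2\sigma Tz$. Summing over the columns proves (15).

Fix $\tau=(\mu\sigma/2r)^{C}$. We use Markov's inequality and the standard bounds on Gaussian singular values. With probability at least $1-L/n$,
$$\|YG-2\sigma TZ\|_F\le\tau,\qquad\|G\|\le2,\qquad\lambda_r(M^*)\ge\sigma^2/4 .$$
The last bound follows by projecting $Z$ onto the orthogonal complement of the range of $Z_0$.

On this event, $\|Y\|_F\le\|\mathcal A\|\,\|b\|\le C\sqrt r\,\|\mathcal A\|$. Let $\Pi$ project onto the eigenvectors of $Y$ whose eigenvalues exceed $\tau$ in absolute value. The computable subspace $\mathcal V=T^{-1}\operatorname{range}(\Pi)$ has dimension at most $Cr\|\mathcal A\|^2/\tau^2$. Moreover,
$$\Big\|Z-\frac1{2\sigma}T^{-1}\Pi YG\Big\|_F\le\frac{3\sqrt r\,\tau}{\mu\sigma}.$$

Take a $\tau$-net of the $n\times r$ matrices with columns in $\mathcal V$ and Frobenius norm at most $3\sqrt r$. A grid gives such a net with at most $e^L$ points. One of these points, $X$, satisfies
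$$\|XX^\top-M^*\|_F\le\frac{C\sqrt r\,\tau}{\mu\sigma}\le\frac{\sigma^2}{8K}\le\frac{\lambda_r}{2K}.$$
By Lemma 4 with $k=r$, each Gauss–Newton step from $XX^\top$ at least halves the error.

The algorithm runs $t$ such steps from every net point and returns the result with the smallest residual. By RIP$_{2r}$, its error is at most $2^{-t}$. ∎

### A.4 Proofs in Section 4

**Proof of Proposition 1(a).** Split the coordinates into two equal halves. Choose $\mathcal A$ so that
$$\|\mathcal A(M)\|^2=(1+\delta)\big(\|M_{11}\|_F^2+\|M_{22}\|_F^2\big)+2(1-\delta)\|M_{12}\|_F^2 .$$

Write $z=(z_1,z_2)$ and $x=(a_1z_1+w_1,\,a_2z_2+w_2)$ with $w_j\perp z_j$. Setting $w_1=w_2=0$ does not increase $f$. So it suffices to find a local minimum in $(a_1,a_2)$.

If $\|z_1\|=\|z_2\|$, the restricted objective is proportional to
$$(1+\delta)\big[(a_1^2-1)^2+(a_2^2-1)^2\big]+2(1-\delta)(a_1a_2-1)^2 .$$
The point $(\sqrt\delta,-\sqrt\delta)$ is critical and has positive objective value. The Hessian there has eigenvalues $16\delta$ and $8(2\delta-1)(1+\delta)$. Both are positive when $\delta>1/2$.

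This nondegenerate minimum persists when $\|z_1\|/\|z_2\|$ is close to one. That happens with probability tending to one. ∎

**Proof of Proposition 1(b).** Choose generic matrices $B_1,\dots,B_{160}\in\mathbb R^{40\times40}$ whose upper-left $20\times20$ blocks have trace zero. They have two properties.

First, they do not all annihilate any nonzero matrix of rank at most two. Indeed, such matrices form a variety of dimension $156$, and none is a multiple of $\operatorname{diag}(I_{20},0)$.

Second, the symmetric parts of their upper-left blocks are linearly independent, and so are the antisymmetric parts. This holds because the two ambient spaces have dimensions $209$ and $190$. Hence there is a linear map $\mathcal T:\mathbb R^{40\times40}\to\mathbb R^{20\times20}$, commuting with transposition, such that
$$\langle B_i,F\rangle=\langle B_i,\operatorname{diag}(\mathcal T(F),0)\rangle\qquad\text{for all }i\text{ and }F.$$

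Let $n=40N$ and $D=\operatorname{diag}(I_{20},\epsilon I_{20})$, where $\epsilon\in(0,1)$ is fixed. View $M$ as an $N\times N$ array of blocks $M_{st}\in\mathbb R^{40\times40}$. Define
$$\mathcal A(M)=\big(\langle B_i,DM_{st}D\rangle\big)_{i,s,t}.$$
Every block has rank at most $\operatorname{rank}M$. By the first property and compactness, a fixed multiple of $\mathcal A$ satisfies RIP$_2$ with a constant $\delta<1$ that does not depend on $N$. Also $\|\mathcal A\|=O(1)$, and hence $m_{\rm eff}=\Omega(n^2)$.

Let $z'$ keep the first 20 coordinates in each block of $z$ and set the others to zero. Then
$$(I_N\otimes D)zz^\top(I_N\otimes D)=z'z'^\top+F,\qquad\|F\|_F\le3\epsilon\|z\|^2 .$$
Apply $\operatorname{diag}(\mathcal T(\cdot),0)$ to each block of $F$, and call the result $E$. This matrix is symmetric, with $\|E\|\le C\epsilon\|z\|^2$.

Regard $z$ as an $N\times40$ matrix, and let $P$ project onto its column space. The range of $E$ lies in that of $J:=P\otimes\operatorname{diag}(I_{20},0)$, which is a projector of rank at most $800$. Therefore
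$$M:=z'z'^\top+E+\|E\|\,J\succeq0 .$$

The trace-zero condition gives $\mathcal A(J)=0$. The definition of $\mathcal T$ then gives $\mathcal A(M)=\mathcal A(zz^\top)$. Finally,
$$\operatorname{tr}M\le\|z'\|^2+C\epsilon\|z\|^2 .$$
The ratio $\|z'\|^2/\|z\|^2$ tends to $1/2$ in probability. For small fixed $\epsilon$, it follows that $\operatorname{tr}M<\|z\|^2$ with probability tending to one. ∎
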